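# Learning Entangled Gaussians from Biased Users on Arbitrary Rating Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the entangled Gaussian model of Chierichetti, Dasgupta, Kumar, and Lattanzi when users are biased. The rating of item $i$ by user $j$ is one sample from $N(\mu_i+b_j,\sigma_j^2)$, and all parameters are unknown. With known variances, the optimal mean squared error for $\mu_i-\mu_{i'}$ is an effective resistance. We give a polynomial-time algorithm that competes with this resistance, on every rating graph and for every pair of items, without knowing the variances. We assume that the qualities, variances, and inverse variances are polynomially bounded, and the benchmark disregards a polylogarithmic number of users per item. The mean squared error is within a logarithmic factor of this benchmark if every user rates at least three items, and within a constant factor if every user rates at least four. With two ratings per user, a polynomial gap is unavoidable. The upper bounds follow from a theorem on Gaussian linear models with an arbitrary design.

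## 1 Introduction

Suppose that a committee must compare many submissions, and that each reviewer scores only a few. Some reviewers are harsh and others generous; some are careful and others erratic. The committee knows none of this and sees only the scores. How accurately can it compare two submissions that have no reviewer in common?

Chierichetti, Dasgupta, Kumar, and Lattanzi [3] formalized the part of this question that concerns expertise. In their model a rating is a single sample from $N(\mu_i,\sigma_j^2)$, where $\mu_i$ is the quality of item $i$ and $\sigma_j^2$ is the unknown variance of user $j$. For one item, they showed that noisy users can hide accurate ones, at a polynomial cost in accuracy. For $m$ items and $n$ users, they matched the known-variance loss of all users but the best. This required a complete or random rating graph with $\Omega(\sqrt{m\log n})$ ratings per user.

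The single-item problem is now well understood [6, 7, 9, 16, 19]. Compton and Valiant [6] also showed that, on the complete graph, two items suffice to match the benchmark of [3] up to logarithmic factors. This is the result closest to ours. Diakonikolas et al. [8] treat the complete graph in high dimension, and Compton and Schramm [5] treat regression with a separate variance for each label. Ok et al. [18] approach the known-variance error on random regular graphs, for a finite set of possible variances and a growing number of ratings per user.

These results concern unbiased observations. We give each user an unknown *bias* $b_j$, so that the ratings are independent samples
$$x_{ij}\sim N(\mu_i+b_j,\sigma_j^2).$$
This model is used in peer grading [20] and video quality assessment [15], and a related reweighting scheme has been proposed for content moderation [1]. With known variances it is classical. Place a resistor of resistance $\sigma_j^2$ on each edge $(i,j)$ of the rating graph. Then the optimal mean squared error for $\mu_i-\mu_{i'}$ is the effective resistance $R(i,i')$ [23]; see also [10]. We know of no comparable guarantee for unknown, widely varying variances. There are three obstacles.

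(i) No item can be estimated from its own ratings. Medians and shortest gaps are useless until the biases are learned, and each bias depends on other items.

(ii) A user with three ratings leaves two degrees of freedom. Her variance cannot be estimated consistently, and in a large crowd many noisy users look accurate by chance.

(iii) The resistance bound needs errors to cancel along long paths. A small systematic error on each link destroys it, and deducing it from a bound on the total error loses a factor of about $m$.

**Main results.** Assume that the qualities, variances, and inverse variances are bounded by a known polynomial in $mn$. The biases are unrestricted. Let the graph be arbitrary, with at least three ratings per user. We show that there is a set $X$ of users, each charged to an item she rated and with at most $\operatorname{polylog}(mn)$ charged to any item, such that our algorithm satisfies
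$$E\big[(\hat\mu_i-\hat\mu_{i'}-\mu_i+\mu_{i'})^2\big]\le O(\log mn)\cdot R_{-X}(i,i')\qquad\text{for all } i,i'.$$
Here $R_{-X}$ is the resistance after deleting $X$ (Theorem 5.2). With at least four ratings per user, the factor is an absolute constant. The set $X$ plays the role of the best user in [3]. It depends only on the graph and the variances, and the algorithm does not know it. The bound can be vacuous when items have only polylogarithmically many raters.

More generally, the algorithm competes with every sub-network that keeps at least three ratings per user and in which no user is too influential (Theorem 5.1). Apart from logarithms, it does not matter how many other users there are, what they rate, or how noisy they are. On random graphs, three ratings per user take the place of the $\Omega(\sqrt{m\log n})$ in [3], although more users are disregarded (Theorem 5.3). The algorithm runs in polynomial time, and in nearly linear time if all users give exactly three, or all give exactly four, ratings.

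We also show that two ratings per user do not suffice (Lemma 4.4), and that our tail bounds require a nearly logarithmic number of users to be disregarded (Lemma 4.5).

The upper bounds come from Theorem 4.1, which makes no reference to graphs. It applies to any bounded Gaussian linear model in which each unknown variance is shared by at least two observations. It bounds the whole error covariance in the positive semidefinite order.

We minimize a logarithmic loss, which goes back to Neyman and Scott [17], and sharpen it gradually, as in graduated non-convexity [2]. The amount of smoothing is set by estimated resistances, which improve geometrically as in iterative sparsification [12]. Obstacle (iii) is handled by a reflection argument. Given the lengths of the noise vectors, the error is Lipschitz and nearly odd in their directions, on a symmetric set of high probability. This forces every linear functional of the error to be small. Oddness is a classical route to unbiasedness [11], and Poincaré-type inequalities were applied to coordinates of convex M-estimators in [14]. The construction of $X$ adapts the leverage-reducing reweighting of Cohen et al. [4].

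## 2 Preliminaries

Let $G$ be the rating graph and $I(j)$ the set of items rated by user $j$. For $J\subseteq[m]$, let $\Pi_J$ be the orthogonal projection onto the vectors that are supported on $J$ and sum to zero. Choose a matrix $A_j$ with orthonormal rows and $A_j^\top A_j=\Pi_{I(j)}$. Applying $A_j$ to the ratings of user $j$ cancels her bias and gives
$$y_j\sim N(A_j\theta,\sigma_j^2I_{d_j}),\qquad\text{independently over } j,\tag{2.1}$$
where $\theta=\mu$ and $d_j=|I(j)|-1$.

In Section 4.1 we allow arbitrary known $d_j\times m$ matrices with $\|A_j\|\le1$. Throughout, the algorithm is given a number $U$, larger than an absolute constant, such that
$$m,\quad n,\quad \sum_j d_j,\quad \|\theta\|,\quad \sigma_j,\quad 1/\sigma_j\quad\text{are all at most } U.\tag{2.2}$$
We write $\ell=\ln U$. The algorithm has a parameter $d\in\{2,3\}$ and ignores users with $d_j<d$. We set
$$\kappa=\ell\ \text{ if } d=2,\qquad \kappa=1\ \text{ if } d=3.$$

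The symbol $\preceq$ is the positive semidefinite order, and $\|v\|_P^2=v^\top Pv$. The letters $c,C$ denote positive absolute constants that may change between occurrences. "W.h.p." means with probability at least $1-U^{-a}$, where the constant $a$ can be made as large as needed by adjusting the other constants.

We use two concentration facts.

**LEMMA 2.1.** *Let $Y=\sum_jY_j$ be a sum of independent $m\times m$ matrices with $0\preceq Y_j\preceq Z$, where $Z$ is fixed. For $0<\beta\le1$, w.h.p.*
$$(1-\beta)E[Y]-\frac{C\ell}{\beta}Z\ \preceq\ Y\ \preceq\ (1+\beta)E[Y]+\frac{C\ell}{\beta}Z.$$

*Proof.* The matrix Chernoff bound [24] states the following. If independent positive semidefinite matrices have norm at most $1/q$ and their sum has mean $I$, then the sum lies between $(1\pm\beta)I$ except with probability $2me^{-\beta^2q/3}$. Add $q=\lceil C\ell/\beta^2\rceil$ deterministic copies of $Z$ to the sum, restrict to the range of $Z$, and conjugate by $(E[Y]+qZ)^{-1/2}$. ■

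**LEMMA 2.2.** *Let $\omega$ be uniform on a finite product of unit spheres in $\mathbb R^d$, viewed as one long vector. Let $\mathcal E$ be a measurable set with $\|\omega+\omega'\|\ge z$ for all $\omega,\omega'\in\mathcal E$. Then $\Pr[\mathcal E]\le e^{-cz^2}$.*

*Proof.* On such a product, every 1-Lipschitz function $h$ satisfies $\Pr[h-E[h]\ge z]\le e^{-cz^2}$, whatever the number of factors. This follows from the logarithmic Sobolev inequality on the sphere and its tensorization [13, Chapter 5]. Let $h$ be the distance to $\mathcal E$. It is zero on $\mathcal E$ and at least $z$ on $-\mathcal E$. On one of these two sets it therefore differs from its mean by at least $z/2$. The two sets have the same probability. ■

## 3 Warm-up cases

We first recall what happens when the variances are known. We then examine one user when $\theta$ is approximately known.

**THEOREM 3.1.** (Classical; see [23].) *With known variances and unrestricted $\mu$, the minimax mean squared error for $\mu_i-\mu_{i'}$ is $R(i,i')$.*

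*Proof.* Eliminating the node of user $j$ from the electrical network leaves the Laplacian $\Pi_{I(j)}/\sigma_j^2$ on her items. Let $L$ be the sum of these matrices, and let $v$ be the difference of the $i$th and $i'$th unit vectors. Then $R(i,i')=v^\top L^+v$ if the two items are connected, and it is infinite otherwise. The matrix $L$ is also the information matrix of (2.1), so weighted least squares is unbiased with this variance. The Bayes risks under increasingly wide Gaussian priors on $(\mu,b)$ converge to the same value. ■

Without the variances, we replace the squared norm of a residual $r\in\mathbb R^d$ by $\frac12\ln(\|r\|^2+f^2)$. We call $f$ the *floor*; it limits how much we trust a user whose residual is small. Write
$$w(r)=\frac1{\|r\|^2+f^2},\qquad \psi(r)=w(r)\,r,\qquad D\psi(r)=w(r)I-2w(r)^2rr^\top .$$
Thus $\psi$ is the gradient of the loss and $D\psi$ is its Hessian. The loss is not convex, but it is convex on average near the truth.

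**LEMMA 3.1.** *Let $f\ge1/U$, $\sigma\le U$, and $\xi\sim N(0,\sigma^2I_d)$.*

*(a) $c/(\sigma^2+f^2)\le E[w(\xi)]\le C\kappa/(\sigma^2+f^2)$.*

*(b) $E[D\psi(\xi)]\succeq cI/(\sigma^2+f^2)$.*

*(c) For all $r$ and all $\|h\|\le f/2$,*
$$\tfrac14w(r)\le w(r+h)\le4w(r),\qquad \|D\psi(r)\|\le w(r),\qquad \|D\psi(r+h)-D\psi(r)\|\le Cw(r)\frac{\|h\|}{f}.$$

*Proof.* (a) The lower bound is Jensen's inequality. For the upper bound, $w\le f^{-2}$, so it suffices to show $E[w]\le C\kappa/\sigma^2$. If $d=3$, then $E[\|\xi\|^{-2}]=\sigma^{-2}$. If $d=2$, then
$$E[w]=\int_0^\infty\frac{e^{-u}\,du}{2\sigma^2u+f^2}\le\frac{1+\ln(1+2\sigma^2/f^2)}{2\sigma^2}\le\frac{C\ell}{\sigma^2}.$$

(b) Gaussian integration by parts and rotational symmetry give
$$E[D\psi(\xi)]=\sigma^{-2}E[\psi(\xi)\xi^\top]=\frac{I}{d\sigma^2}\,E\left[\frac{\|\xi\|^2}{\|\xi\|^2+f^2}\right].$$
Now use $\Pr[\|\xi\|\ge\sigma]\ge c$.

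(c) The function $w^{-1/2}$ is 1-Lipschitz and at least $f$, which gives the first claim. The eigenvalues of $D\psi(r)$ are $w$ and $w^2(f^2-\|r\|^2)$, which gives the second. The second derivatives of $\psi$ are bounded by $Cw^{3/2}\le Cw/f$, which gives the third. ■

For $d=1$, the factor $\kappa$ in (a) would be of order $\sigma/f$. This is why a third rating matters.

## 4 Unknown variances

In this section we prove the upper bound in the linear model (2.1), and then give lower bounds for ratings. The benchmark consists of any part of the data in which no user supplies too much of the information in any direction.

**DEFINITION 1. (REDUNDANT BENCHMARK)** *For each user in some subset, choose a number $\tau_j\ge\sigma_j$ and an orthogonal projection $V_j$ on $\mathbb R^{d_j}$ of rank at least $d$. Put $K_j=A_j^\top V_jA_j/\tau_j^2$ for these users and $K_j=0$ for the others. The matrix*
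$$K=U^{-2}I+\sum_jK_j$$
*is a $\Lambda$-redundant benchmark if $K_j\preceq K/\Lambda$ for every $j$.*

The term $U^{-2}I$ reflects the prior knowledge that $\|\theta\|\le U$. Note that $\|K\|\le U^4$.

**4.1 Algorithms** We use the parameters
$$T=\lceil6\log_2U\rceil+1,\qquad \eta=\frac{c_1}{\kappa},\qquad \Gamma=C_1\kappa T,\qquad \Delta=C_2\kappa^3\ell\,\Gamma,\qquad \Lambda=\lceil C_3T\Delta\rceil .$$
The constant $c_1$ is small, and $C_1,C_2,C_3$ are large and chosen in this order. Thus $\Lambda=O(\ell^7)$ for $d=2$ and $\Lambda=O(\ell^3)$ for $d=3$. We put $P_0=U^{-2}I$.

The algorithm maintains a pilot estimate and a positive definite matrix $P$ that describes its precision. It has two ingredients. The first cuts each user's data into pieces of dimension $d$, sorted by how well the pilot predicts them.

**DEFINITION 2. (BLOCKS)** *Given $P\succ0$, let*
$$F_j=\Delta\,A_jP^{-1}A_j^\top+U^{-2}I.$$
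*Let $\lambda_{j,1}\le\dots\le\lambda_{j,d_j}$ be its eigenvalues, with orthonormal eigenvectors $e_{j,i}$ chosen by a fixed rule. Draw an offset uniformly from $\{0,\dots,d-1\}$, independently for each user. Skip that many indices and cut the rest into consecutive blocks of size $d$, dropping an incomplete last block.*

*A block $b$ of user $j$ has data $y_b=(e_{j,i}^\top y_j)_{i\in b}$ and a matrix $B_b$ with rows $e_{j,i}^\top A_j$. Its floor $f_b$ is any number, chosen without looking at the data of the users being cut, such that*
$$\max_{i\in b}\lambda_{j,i}\le f_b^2\le10\max_{i\in b}\lambda_{j,i}.$$

The slack in $f_b$ is used only in Section 5.3. We write $w_b,\psi_b$ for the functions of Section 3 with floor $f_b$. For fixed $P$, offsets, and floors, the noise vectors $\xi_b=y_b-B_b\theta$ are independent, and $\xi_b\sim N(0,\sigma_j^2I_d)$ for a block of user $j$.

The definition of $F_j$ gives
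$$\|A_j^\top e_{j,i}\|_{P^{-1}}^2\le\lambda_{j,i}/\Delta,\qquad A_j^\top F_j^{-1}A_j\preceq P/\Delta.\tag{4.1}$$
For the second inequality, put $Z=\sqrt\Delta\,A_jP^{-1/2}$ and note that $Z^\top(ZZ^\top+U^{-2}I)^{-1}Z\preceq I$.

We say that $\tilde\theta$ is *accurate for $P$* if
$$|e_{j,i}^\top A_j(\tilde\theta-\theta)|\le\tfrac12\eta\sqrt{\lambda_{j,i}}\qquad\text{for all } j,i.$$
Since $d\le3$, this implies $\|B_b(\tilde\theta-\theta)\|\le\eta f_b$ for every block.

The second ingredient improves the pilot.

**DEFINITION 3. (REFIT ALGORITHM)** *Given a pilot $\tilde\theta$ and the blocks of a set of users, output a minimizer of*
$$\Phi(x)=\tfrac12\|x\|_{P_0}^2+\tfrac12\sum_b\ln\big(\|y_b-B_bx\|^2+f_b^2\big)$$
*over the convex set $\mathcal D=\{x:\|B_b(x-\tilde\theta)\|\le2\eta f_b\text{ for all } b\}$.*

We alternate the two ingredients on fresh users.

> **Algorithm** *(unknown variances)*
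>
> **Input:** The vectors $y_j$, the matrices $A_j$, and the parameters $U,d$.
>
> **Output:** An estimate $\hat\theta$.
>
> Place each user independently in one of the groups $S'_1,S_1,\dots,S'_T,S_T$. The last group has probability $1/2$, and the others are equally likely. Set $\theta_0=0$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Cut the users of $S'_t\cup S_t$ into blocks, using $P_{t-1}$.
> 2. Set $P_t=P_{t-1}+\sum_bw_b(y_b-B_b\theta_{t-1})B_b^\top B_b$, where the sum is over the blocks of $S'_t$.
> 3. Let $\theta_t$ be the output of Refit on the blocks of $S_t$, with pilot $\theta_{t-1}$.
>
> Output $\theta_T$ if $\|\theta_T\|\le U^3$, and $0$ otherwise.

In the analysis, the information available from user $j$ at precision $P$ is measured by
$$Q_j(P)=A_j^\top\big((\sigma_j^2+\lambda_{j,d})I+F_j\big)^{-1}A_j,\qquad Q_S(P)=\sum_{j\in S}Q_j(P).$$
Increasing $P$ decreases both $F_j$ and $\lambda_{j,d}$, so $Q_j$ is monotone in the order $\preceq$. By (4.1), $Q_j(P)\preceq P/\Delta$.

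We first compare this quantity with the realized weights and curvature.

**LEMMA 4.1.** *Fix $P\succ0$ and a set $S$ of users. Summing over the blocks of $S$, let*
$$W=\sum_bw_b(\xi_b)B_b^\top B_b,\qquad H=\sum_bB_b^\top D\psi_b(\xi_b)B_b.$$
*With $M=Q_S(P)$ and $\epsilon=C\kappa\ell/\Delta$, w.h.p.*
$$cM-\epsilon P\preceq W\preceq C\kappa M+\epsilon P,\qquad H\succeq cM-\epsilon P.$$

*Proof.* Any block of user $j$ that contains index $i$ has $f_b^2\ge(\lambda_{j,i}+\lambda_{j,d})/2$. With probability at least $1/d$, index $i$ lies in a block whose last index is $\max(i,d)$. In that case $f_b^2\le10(\lambda_{j,i}+\lambda_{j,d})$. Hence, summing over the blocks of user $j$,
$$\tfrac1{30}Q_j(P)\preceq E\Big[\sum_b\frac{B_b^\top B_b}{\sigma_j^2+f_b^2}\Big]\preceq2Q_j(P).$$
Lemma 3.1 now gives $cM\preceq E[W]\preceq C\kappa M$ and $E[H]\succeq cM$.

The matrices $W$ and $W-H$ are sums of independent positive semidefinite contributions, one per user, and $W-H\preceq2W$. The contribution of user $j$ to either sum is at most
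$$2\sum_bB_b^\top B_b/f_b^2\preceq2A_j^\top F_j^{-1}A_j\preceq2P/\Delta.$$
Apply Lemma 2.1 to both sums, with $\beta$ a sufficiently small constant multiple of $1/\kappa$. ■

By the choice of $C_2$, both $\epsilon\Gamma$ and $\epsilon T$ are smaller than any constant we need. The next lemma is the main step. It controls every linear functional of the error of Refit, with no factor that depends on the dimension.

**LEMMA 4.2.** *Fix $P\succ0$, a pilot $\tilde\theta$ that is accurate for $P$, and a set $S$ of users. Let $L=P_0+Q_S(P)$, and suppose that $P\preceq\Gamma L$. Then w.h.p. $\nabla^2\Phi\succeq cL$ on $\mathcal D$. Moreover, the output $\theta^+$ of Refit satisfies, for every fixed $v$ and every $z\ge1$,*
$$\Pr\Big[|\langle v,\theta^+-\theta\rangle|>Cz\sqrt\kappa\,\|v\|_{L^{-1}}\Big]\le2e^{-z^2}+U^{-20}.$$

*Proof.* The set $\mathcal D$ is not symmetric about $\theta$. We therefore study the minimizer over a smaller set that is symmetric, and show at the end that the two minimizers coincide.

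*Convexity.* Since $\epsilon P\preceq\epsilon\Gamma L$, Lemma 4.1 shows that w.h.p.
$$W\preceq C\kappa L\qquad\text{and}\qquad P_0+H\succeq cL.\tag{4.2}$$
Define the symmetric convex set
$$\mathcal B=\{\delta:\|B_b\delta\|\le\eta f_b\text{ for all } b\}.$$
Accuracy of the pilot gives $\theta+\mathcal B\subseteq\mathcal D\subseteq\theta+3\mathcal B$. When (4.2) holds, Lemma 3.1(c) and the choice of $c_1$ give
$$\nabla^2\Phi\succeq P_0+H-C\eta W\succeq cL\qquad\text{on }\theta+3\mathcal B.\tag{4.3}$$

*Reflection.* Write $\xi_b=\rho_b\omega_b$ with $\|\omega_b\|=1$. Condition on the blocks and the lengths $\rho_b$. They determine $W$, and we assume that the first part of (4.2) holds. The directions $\omega=(\omega_b)$ remain independent and uniform.

Let $\mathcal G$ be the set of $\omega$ for which the second part of (4.2) holds. For $\omega\in\mathcal G$, let $\theta+\delta(\omega)$ be the unique minimizer of $\Phi$ over $\theta+\mathcal B$. We claim that
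$$\|\delta(\omega)+\delta(\omega')\|_L\le C\big(\sqrt\kappa\,\|\omega+\omega'\|+1\big)\qquad\text{for all }\omega,\omega'\in\mathcal G.\tag{4.4}$$

The gradient of $\Phi$ at $\theta+\delta$ is $g(\delta,\omega)+P_0\theta$, where
$$g(\delta,\omega)=P_0\delta-\sum_bB_b^\top\psi_b(\rho_b\omega_b-B_b\delta).$$
This field is odd: $g(-\delta,-\omega)=-g(\delta,\omega)$. Put $\delta=\delta(\omega)$ and $\delta'=-\delta(\omega')$. The first-order optimality conditions, together with $\mathcal B=-\mathcal B$, give
$$\langle g(\delta,\omega)+P_0\theta,\ \delta'-\delta\rangle\ge0,\qquad \langle g(\delta',-\omega')-P_0\theta,\ \delta-\delta'\rangle\ge0.$$
Let $h=\delta-\delta'$. Adding these inequalities and using (4.3),
$$c\|h\|_L^2\le\langle g(\delta,\omega)-g(\delta',\omega),h\rangle\le\langle g(\delta',-\omega')-g(\delta',\omega),h\rangle-2\langle P_0\theta,h\rangle.\tag{4.5}$$
The last term is at most $2\|h\|_L$ in absolute value, because $\|\theta\|_{P_0}\le1$.

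For the other term, join $\rho_b\omega_b$ to $-\rho_b\omega'_b$ by a shortest arc on the sphere of radius $\rho_b$. The arc has length at most $\frac\pi2\rho_b\|\omega_b+\omega'_b\|$. On its translate by $-B_b\delta'$, Lemma 3.1(c) gives $\|D\psi_b\|\le4w_b(\xi_b)$. Since $\rho_bw_b(\xi_b)\le\sqrt{w_b(\xi_b)}$, the term is at most
$$C\sum_b\|\omega_b+\omega'_b\|\sqrt{w_b(\xi_b)}\,\|B_bh\|\le C\|\omega+\omega'\|\,\|h\|_W\le C\sqrt\kappa\,\|\omega+\omega'\|\,\|h\|_L .$$
Substituting into (4.5) proves (4.4).

Now normalize $\|v\|_{L^{-1}}=1$, and let
$$\mathcal E=\{\omega\in\mathcal G:\langle v,\delta(\omega)\rangle>C'z\sqrt\kappa\}.$$
By (4.4), any $\omega,\omega'\in\mathcal E$ satisfy $\|\omega+\omega'\|\ge2C'z/C-1$. For a large enough constant $C'$, Lemma 2.2 gives $\Pr[\mathcal E]\le e^{-z^2}$. The same holds for $-v$. Removing the conditioning,
$$\Pr\Big[\text{(4.2) holds and } |\langle v,\delta(\omega)\rangle|>C'z\sqrt\kappa\,\|v\|_{L^{-1}}\Big]\le2e^{-z^2}.\tag{4.6}$$

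*The constraints are inactive.* Apply (4.6) with $z=C\sqrt\ell$ to each of the at most $U$ rows $a$ of the matrices $B_b$. By $P\preceq\Gamma L$ and (4.1), w.h.p. every row satisfies
$$|\langle a,\delta(\omega)\rangle|\le C\sqrt{\kappa\ell\Gamma}\,\|a\|_{P^{-1}}\le C\sqrt{\kappa\ell\Gamma/\Delta}\;f_b\le\tfrac12\eta f_b.\tag{4.7}$$
Then $\delta(\omega)$ lies in the interior of $\mathcal B$, so $\theta+\delta(\omega)$ is a stationary point of $\Phi$. By (4.3), it is the unique minimizer over $\mathcal D$. The lemma follows from (4.6). ■

It remains to show that the precision improves. This is the only place where redundancy is used, apart from the sampling of groups.

**LEMMA 4.3.** *Let $K$ be a $\Lambda$-redundant benchmark. If $P\succeq\gamma K$ with $0<\gamma\le\Delta/\Lambda$, then $Q_j(P)\succeq\frac{\gamma\Lambda}{5\Delta}K_j$ for every $j$.*

*Proof.* Let $j$ be a user of the benchmark, and put $s=\Delta\tau_j^2/(\gamma\Lambda)$. Then $s\ge\sigma_j^2\ge U^{-2}$. The condition $K_j\preceq K/\Lambda$ is equivalent to $\|V_jA_jK^{-1}A_j^\top V_j\|\le\tau_j^2/\Lambda$. Therefore $u^\top F_ju\le2s\|u\|^2$ on the range of $V_j$. This range has dimension at least $d$, so $\lambda_{j,d}\le2s$ by the Courant–Fischer theorem.

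Hence $Z=(\sigma_j^2+\lambda_{j,d})I+F_j$ satisfies $u^\top Zu\le5s\|u\|^2$ on the range of $V_j$. For every $x$,
$$x^\top Z^{-1}x=\max_u\big(2\langle x,u\rangle-u^\top Zu\big)\ge\frac{\|V_jx\|^2}{5s},$$
by taking $u=V_jx/(5s)$. Thus $Q_j(P)\succeq A_j^\top V_jA_j/(5s)$, as claimed. ■

**THEOREM 4.1.** *Consider the model (2.1) under (2.2), with $\|A_j\|\le1$. The algorithm runs in time polynomial in $U$. For every $\Lambda$-redundant benchmark $K$, every $v$, and every $z\ge1$,*
$$\Pr\Big[|\langle v,\hat\theta-\theta\rangle|>Cz\sqrt\kappa\,\|v\|_{K^{-1}}\Big]\le2e^{-z^2}+U^{-10}.\tag{4.8}$$
*Moreover,*
$$E\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\preceq C\kappa K^{-1}.$$

*Proof.* We show that $P_t$ never overstates the precision of $\theta_t$, and that its lower bound in terms of $K$ doubles in each round. Write
$$M'_t=Q_{S'_t}(P_{t-1}),\qquad M_t=Q_{S_t}(P_{t-1}),\qquad L_t=P_0+M_t.$$

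*The groups are representative.* Fix $s\le t$, and condition on the groups and data of the rounds before $s$. This determines $P_{s-1}$. The unused users are assigned independently, and each is at least as likely to join $S_t$ as $S'_s$. Two applications of Lemma 2.1 with $\beta=1/2$, followed by monotonicity of $Q_j$, give w.h.p.
$$M'_s\preceq3Q_{S_t}(P_{s-1})+\frac{C\ell}\Delta P_{s-1}\preceq3M_t+\frac{C\ell}\Delta P_t.\tag{4.9}$$
Also, every group $S$ has probability $p_S\ge1/(4T)$. Since $K_j\preceq K/\Lambda$, Lemma 2.1 gives w.h.p.
$$P_0+\sum_{j\in S}K_j\succeq\Big(\frac{p_S}2-\frac{C\ell}\Lambda\Big)K\succeq\frac{p_S}4K.\tag{4.10}$$

Below we apply Lemmas 4.1 and 4.2 to a group conditionally on the whole partition and on all groups processed before it. Under this conditioning, the offsets and noise of the group are fresh. We take a union bound over all applications.

*The pilots are accurate.* We prove by induction that $\theta_t$ is accurate for $P_t$. For $t=0$, this follows from (4.1) and $\|\theta\|_{P_0}\le1$.

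Suppose it holds before round $t$, and let $s\le t$. By Lemma 3.1(c), $P_s-P_{s-1}$ is within a factor of four of the matrix $W$ of the group $S'_s$. Lemma 4.1 gives
$$cM'_s-\epsilon P_{s-1}\preceq P_s-P_{s-1}\preceq C\kappa M'_s+4\epsilon P_{s-1}.\tag{4.11}$$
Summing the upper bounds and using (4.9),
$$P_t\preceq P_0+C\kappa TM_t+C\epsilon TP_t.$$
As $C\epsilon T\le1/2$, the choice of $C_1$ yields
$$P_{t-1}\preceq P_t\preceq\Gamma L_t.$$
Thus Lemma 4.2 applies in round $t$.

The matrix $P_t$ does not depend on the data of $S_t$. We may therefore apply the lemma to the at most $U$ vectors $A_j^\top e_{j,i}$ defined by $P_t$. The calculation in (4.7), with $P_t$ in place of $P$ and $\sqrt{\lambda_{j,i}}$ in place of $f_b$, shows that $\theta_t$ is accurate for $P_t$.

*The precision grows.* Suppose that $P_{t-1}\succeq\gamma K$ with $\gamma\le\Delta/\Lambda$. The lower bound in (4.11), Lemma 4.3, and (4.10) give
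$$P_t\succeq c(P_0+M'_t)\succeq c\,\frac{\gamma\Lambda}{5\Delta}\cdot\frac K{16T}\succeq2\gamma K,$$
by the choice of $C_3$. Since $P_0\succeq U^{-6}K$, we obtain $P_{T-1}\succeq(\Delta/\Lambda)K$. Applying Lemma 4.3 and (4.10) to the last group, which has probability $1/2$, gives $L_T\succeq K/40$.

*The error bounds.* Lemma 4.2 in the last round now proves (4.8) for $\theta_T$, with $U^{-15}$ in place of $U^{-10}$. Applying this to the coordinate vectors shows that $\|\theta_T\|\le U^3$ except with probability $U^{-13}$. This proves (4.8) for $\hat\theta$.

We always have $\|\hat\theta-\theta\|\le2U^3$. Integrating (4.8) therefore gives
$$E[\langle v,\hat\theta-\theta\rangle^2]\le C\kappa\|v\|_{K^{-1}}^2+4U^{-4}\|v\|^2\le C\kappa\|v\|_{K^{-1}}^2.$$

*Running time.* On the events above, each call to Refit is a strongly convex program with polynomially bounded parameters. The ellipsoid method finds a point within distance $U^{-2}$ of its minimizer in polynomial time, and we impose this time limit in all cases. Since $\|L_t\|\le U^4$, the approximation changes $\langle v,\theta_t\rangle$ by at most $\|v\|_{L_t^{-1}}$. This affects only the constant in Lemma 4.2. ■

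**4.2 Lower bounds** We return to ratings. In both constructions every user rates all $m$ items, and $\sum_i\mu_i=0$. We draw $b_j\sim N(0,V-\sigma_j^2/m)$ for a fixed, large enough $V$. A user's average rating is then $N(0,V)$ whatever $\mu$ and $\sigma_j$ are, and it is independent of $y_j$. So it suffices to consider algorithms that see only the $y_j$. By averaging, a lower bound for random parameters holds for some fixed parameters.

The first lemma transfers Example 1 of [3] to biased users. We include a short proof; sharper single-item bounds are in [16].

**LEMMA 4.4.** *Let $m=2$ and $12\le s\le\sqrt n/20$. For every algorithm there is an instance in which at least $s$ users have $\sigma_j=400s^2/n$, and the error on $\mu_1-\mu_2$ is at least $c/\sqrt n$ with probability at least $1/3$.*

*Proof.* Here $y_j\sim N(\nu,\sigma_j^2)$, where $\nu=(\mu_1-\mu_2)/\sqrt2$. Let $\gamma=400s^2/n$ and $p=2s/n$. Independently for each user, set $\sigma_j=\gamma$ with probability $p$ and $\sigma_j=1$ otherwise. The $\chi^2$-divergence of the law of $y_j$ from $N(\nu,1)$ is
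$$p^2\Big(\frac1{\gamma\sqrt{2-\gamma^2}}-1\Big)\le\frac{p^2}\gamma=\frac1{100n}.$$
By Pinsker's inequality, the whole sample is within total variation distance $0.075$ of $N(\nu,1)^{\otimes n}$. The Gaussian products for $\nu=0$ and $\nu=0.1/\sqrt n$ are within distance $0.05$ of each other.

The two mixture samples are thus within distance $0.2$. Under one of them, the error on $\nu$ is at least $0.05/\sqrt n$ with probability at least $0.4$. The probability that fewer than $s$ users have $\sigma_j=\gamma$ is at most $e^{-s/4}<0.05$. ■

After any $s/2$ users are deleted from this instance, the resistance is still $O(s^3/n^2)$. For polylogarithmic $s$, the mean squared error exceeds it by a factor of $n/\operatorname{polylog}n$.

The construction also works if each user rates a third item that nobody else rates. Drawing its quality from $N(-b_j,1-\sigma_j^2)$ makes that rating pure noise. Thus, even with three ratings, disregarding polylogarithmically many users in total would not suffice.

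**LEMMA 4.5.** *Let $m=3$, $n=2s$, and $q\ge2$. For every algorithm there is an instance with $s$ users of standard deviation $1$ and $s$ users of standard deviation $q$, on which the error on $\mu_1-\mu_2$ is at least $q/2$ with probability at least $(c/q^2)^s$.*

*Proof.* In the first instance, $\mu=0$ and the first $s$ users are the accurate ones. In the second, $\mu=(q/2,-q/2,0)$ and the last $s$ users are the accurate ones.

Consider the samples in which the first $s$ vectors $y_j\in\mathbb R^2$ lie within distance one of their mean in the first instance, and the last $s$ lie within distance one of their mean in the second. This set has volume $\pi^{2s}$, and on it both densities are at least $(c/q^2)^s$. The two error probabilities sum to at least the integral of the smaller density. ■

Take $q=\ell^a$ for any constant $a$, and let $s$ be a small multiple of $\ell/\ln\ell$. The probability in the lemma is then at least $1/U$, while a single accurate user already gives constant resistance. So a tail bound such as (4.8) requires $\Omega(\ell/\ln\ell)$ users to be disregarded, even if further logarithmic factors are allowed in the error.

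## 5 Rating graphs

We now apply Theorem 4.1 to biased users, under (2.2). Write
$$\operatorname{MSE}(i,i')=E\big[(\hat\mu_i-\hat\mu_{i'}-\mu_i+\mu_{i'})^2\big],$$
where the expectation is over the ratings and the algorithm. Each bound below also holds in the tail form (4.8). Recall that $\kappa=\ell$ for $d=2$ (three ratings) and $\kappa=1$ for $d=3$ (four ratings).

**5.1 $G$ arbitrary.** A *sub-network* $\mathcal H$ keeps some of the users. For each of them it keeps a set $J(j)\subseteq I(j)$ of at least $d+1$ ratings, with a common resistance $\tau_j^2\ge\sigma_j^2$. Its Laplacian on the items is $L_{\mathcal H}=\sum_j\Pi_{J(j)}/\tau_j^2$.

We call $\mathcal H$ *redundant* if each summand is at most $L_{\mathcal H}/\Lambda$. In electrical terms, whatever potentials are placed on the items, no user dissipates more than a $1/\Lambda$ fraction of the energy.

**THEOREM 5.1.** *For every graph, every redundant sub-network $\mathcal H$, and all items $i,i'$,*
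$$\operatorname{MSE}(i,i')\le C\kappa\,R_{\mathcal H}(i,i').$$

*Proof.* Take $V_j=A_j\Pi_{J(j)}A_j^\top$ in Definition 1. It is a projection of rank $|J(j)|-1\ge d$, and $A_j^\top V_jA_j=\Pi_{J(j)}$. Hence $K=U^{-2}I+L_{\mathcal H}$ is $\Lambda$-redundant. If $v$ is the difference of the $i$th and $i'$th unit vectors, then $\|v\|_{K^{-1}}^2\le R_{\mathcal H}(i,i')$. Apply Theorem 4.1. ■

For example, suppose that $i$ and $i'$ are joined by a chain of $h$ overlapping triples, each rated by its own $\Lambda$ users with $\sigma_j\le1$. Then $\operatorname{MSE}(i,i')=O(\ell h/\Lambda)$, whatever else the graph contains. The algorithm is told neither the chain nor its users.

On every graph, redundancy can be obtained by weakening only a few users.

**THEOREM 5.2.** *Suppose that every user rates at least $d+1$ items. There is a set $X$ of users, depending only on $G$, $\sigma$, and the parameters $U,d$, with the following properties.*

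*(a) Each user in $X$ can be charged to an item she rated, with at most $\Lambda$ users charged to any item.*

*(b) For all items $i,i'$, $\operatorname{MSE}(i,i')\le C\kappa\,R_{-X}(i,i')$.*

*Proof.* For conductances $0\le a_j\le\sigma_j^{-2}$, put $K_j=a_j\Pi_{I(j)}$ and $K=U^{-2}I+\sum_jK_j$. The vectors $a$ for which $K$ is $\Lambda$-redundant form a compact set that contains zero. Choose one that maximizes $\sum_ja_j$, and let
$$X=\{j:a_j<\sigma_j^{-2}\}.$$
The matrix $K$ dominates the Laplacian of the network without $X$. So (b) follows from Theorem 4.1.

Every $j\in X$ has $\|K^{-1/2}K_jK^{-1/2}\|=1/\Lambda$. Otherwise we could increase $a_j$ slightly, which would preserve the constraint of $j$ and only relax the others. For every $Y\subseteq X$, it follows that
$$\frac{|Y|}\Lambda\le\operatorname{tr}\Big(K^{-1}\sum_{j\in Y}K_j\Big)\le\operatorname{rank}\Big(\sum_{j\in Y}K_j\Big)\le\Big|\bigcup_{j\in Y}I(j)\Big|.$$
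The middle inequality uses $\sum_{j\in Y}K_j\preceq K$. Hall's theorem, applied to $\Lambda$ copies of each item, gives (a). ■

**5.2 $G$ or $\sigma$ random.** If the assignment of items is unrelated to expertise, it suffices to weaken the users with the smallest variances. The bounds then become explicit.

**THEOREM 5.3.** *(a) Let $\sigma_1\le\dots\le\sigma_n$, and let each user independently rate a uniformly random set of $k$ items, where $d+1\le k\le m$. Suppose that $s=\lceil4\Lambda(m-1)/(k-1)\rceil$ is at most $n$. Then w.h.p. over the graph, for all $i,i'$,*
$$\operatorname{MSE}(i,i')\le C\kappa\,\frac mk\Big(\sum_{j\ge s}\sigma_j^{-2}\Big)^{-1}.$$

*(b) Let $G$ be any graph with at least $d+1$ ratings per user. Let $L_G$ and $R_G$ be its Laplacian on the items and its effective resistance, with unit resistors. Suppose that $\Pi_{I(j)}\preceq L_G/D$ for all $j$. Let the $\sigma_j$ be independent copies of a random variable $\sigma\in[1/U,U]$, and let $r$ satisfy $\Pr[\sigma\le r]\ge4\Lambda/D$. Then w.h.p. over the variances, for all $i,i'$,*
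$$\operatorname{MSE}(i,i')\le\frac{C\kappa\,R_G(i,i')}{E[\max(\sigma,r)^{-2}]}.$$

*Proof.* In both cases we keep all ratings. We choose $\tau_j$ and a fixed matrix $Z$ so that the independent summands $\Pi_{I(j)}/\tau_j^2$ are at most $Z$, while $E[L_{\mathcal H}]\succeq4\Lambda Z$. Lemma 2.1 then gives, w.h.p.,
$$L_{\mathcal H}\succeq\tfrac12E[L_{\mathcal H}]-C\ell Z\succeq\tfrac14E[L_{\mathcal H}]\succeq\Lambda Z.$$
So $\mathcal H$ is redundant, and Theorem 5.1 gives the stated bounds.

For (a), take $\tau_j=\max(\sigma_j,\sigma_s)$ and $Z=\Pi_{[m]}/\sigma_s^2$, and use $E[\Pi_{I(j)}]=\frac{k-1}{m-1}\Pi_{[m]}$. For (b), take $\tau_j=\max(\sigma_j,r)$ and $Z=L_G/(Dr^2)$. ■

Up to the factor $C\kappa$, part (a) matches the best that the users $s,\dots,n$ could achieve with known variances and *any* assignment of $k$ items to each. Indeed, the Laplacian $L$ of such an assignment has trace $(k-1)\sum_{j\ge s}\sigma_j^{-2}$. If the assignment is connected, its average resistance over pairs is $2\operatorname{tr}(L^+)/(m-1)\ge2(m-1)/\operatorname{tr}(L)$.

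**5.3 Three or four ratings per user.** In the sparsest case, all the matrices in the algorithm are Laplacians plus a multiple of the identity.

**LEMMA 5.1.** *If every user rates exactly $d+1$ items, the algorithm can be implemented with $(m+n)\operatorname{polylog}U$ arithmetic operations, with the same guarantees.*

*Proof.* A block is now a whole user, with $B_b^\top B_b=\Pi_{I(j)}$, so no eigenvectors are needed. Each $P_t$ is the Laplacian of a network on the items in which every item is also tied to a ground node. Linear systems in such matrices can be solved to inverse-polynomial accuracy in nearly linear time [22]. In the same time one can compute a sketch that gives all effective resistances within a factor of two, w.h.p. [21]. The trace of $F_j$ is a positive combination of such resistances and $U^{-2}$, and it lies in $[\lambda_{j,d},3\lambda_{j,d}]$. This gives valid floors.

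For Refit, let $r_b=y_b-B_b\tilde\theta$, and write
$$\psi_b(r_b-h)=\psi_b(r_b)-D\psi_b(r_b)h+\zeta_b(h).$$
By Lemma 3.1(c), $\zeta_b$ is $C\eta w_b(\xi_b)$-Lipschitz on the ball $\|h\|\le2\eta f_b$. Replace the argument of $\zeta_b$ by its projection onto this ball. This turns $\nabla\Phi$ into a field $\tilde g$ that agrees with it on $\mathcal D$. By (4.2) and (4.3), for all $x,x'\in\mathbb R^m$,
$$\langle\tilde g(x)-\tilde g(x'),x-x'\rangle\ge c\|x-x'\|_L^2-C\eta\|x-x'\|_W^2\ge\tfrac c2\|x-x'\|_L^2.$$
Hence the stationary point found in Lemma 4.2 is the unique zero of $\tilde g$.

Let $Z=P_0+\sum_bw_b(r_b)B_b^\top B_b$, so that $Z\preceq C\kappa L$. In the inner product given by $Z$, the map $Z^{-1}\tilde g$ is $C$-Lipschitz and $(c/\kappa)$-strongly monotone. For a small constant $c'$, the iteration
$$x\leftarrow x-(c'/\kappa)Z^{-1}\tilde g(x)$$
therefore contracts by a factor $1-\Omega(\kappa^{-2})$. It reaches accuracy $U^{-2}$ in $O(\kappa^2\ell)$ steps, each of which uses one Laplacian solve. ■
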